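# Recurrent sofic shifts of bounded ambiguity are learnable in randomized polynomial time from equivalence and restricted superset queries

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Thomas, Begam, Subramanian and Gnanasekaran proposed an algorithm to learn regular bi-ω-languages using restricted superset queries [14], adapting a method of Saoudi and Yokomori [13]. Angluin showed that the method is neither correct nor efficient [3]. She gave an efficient replacement for the ω-languages in $\mathrm{DBW}\cap\mathrm{DCW}$, but for bi-ω-languages only an enumeration without resource bounds. Both of the faulty algorithms search for a nondeterministic automaton, so it is natural to ask how much nondeterminism an efficient learner can handle.

We study this question for the sofic shifts, the two-sided analogues of regular safety languages. Suppose the target is presented by a disjoint union of strongly connected automata with $n$ states in all, in which an infinite word has at most $d$ runs from any one state. We prove that it is exactly learnable from equivalence queries and restricted superset queries in expected time polynomial in $n^d$ and the counterexample size. If the words in superset queries may be compressed, $n^d$ can be replaced by $n$ for every finite $d$. The hypotheses are lists of multiplicity automata.

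Appendix A gives three limits to these results. Under standard cryptographic assumptions, polynomial time learning becomes impossible if the ambiguity may be infinite, if strong connectivity is dropped, or if superset queries are replaced by membership queries. We leave open whether compression is needed when the ambiguity is finite but unbounded.

Known exact learners can be applied to the finite factors of a shift [1, 5], or to its one-sided version [10]. Their size parameters can be exponential in $n$, even for deterministic presentations. The closest earlier result is that of Löding and Walukiewicz [9], who identify history-deterministic co-Büchi automata with polynomial time and data. Their learner also recovers overlapping strongly connected components, but the components are deterministic and a characteristic sample is supplied. Here the counterexamples are arbitrary, and the components may be exponentially smaller than any deterministic ones.

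## 2 Preliminaries

Let $\Sigma$ be a finite alphabet. A triple $(a,b,c)$ of finite words, with $a$ and $c$ nonempty, represents the bi-infinite word $\cdots aa\,b\,cc\cdots$. Its size is $|a|+|b|+|c|$. All our sets of bi-infinite words are shift invariant, so the position of the origin does not matter.

### 2.1 Sofic shifts

A **graph** $G$ has finitely many states and edges labeled by symbols of $\Sigma$. We assume that every state has an incoming and an outgoing edge. The **sofic shift** $X(G)$ is the set of labels of bi-infinite paths. A **block** is a finite factor of an element of $X(G)$, or equivalently the label of a finite path. For background see [8].

If $G$ has $n$ states, $M(w)$ is the $n\times n$ matrix whose $(p,q)$ entry counts the paths from $p$ to $q$ labeled $w$. Thus $M(uv)=M(u)M(v)$. We write $\mathit{Dom}(w)$ for the set of states at which some path labeled $w$ begins.

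A graph is **recurrent** if it is a disjoint union of strongly connected graphs, called its components. Recurrent graphs present exactly the finite unions of irreducible sofic shifts.

The **ambiguity** of $G$ is the supremum of the number of one-way infinite paths with a common first state and a common label. Deterministic graphs have ambiguity 1. The graphs of ambiguity 1 are called right-closing in symbolic dynamics.

A recurrent graph has finite ambiguity if and only if all the matrices $M(w)$ have entries in $\{0,1\}$. Indeed, two paths from $p$ to $q$ with the same label, together with a return path, produce infinitely many infinite paths with one label. Conversely, $n+1$ distinct infinite paths with the same first state and label have distinct prefixes of some common length, and two of these prefixes end in the same state.

Two examples show how succinct these graphs can be.

1. Let $|\Sigma|=n\geq2$ and take $n$ isolated states, each with loops on all symbols but one, a different symbol for each state. Then $uv$ fails to be a block exactly when $u$ and $v$ together use all of $\Sigma$. The matrix of this condition, indexed by subsets of $\Sigma$, is triangular with unit diagonal in a suitable ordering. Hence every deterministic, unambiguous or multiplicity automaton for the blocks has at least $2^n-1$ states.

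2. The concatenations of words in $\{0,1\}^k\,1\,\{0,1\}^*\,1\,\{0,1\}^k\,\#$ are presented by a strongly connected graph with $2k+3$ states and ambiguity 1. The synchronizing words $\#0^k1x$, for $x\in\{0,1\}^{k+1}$, have different sets of continuations. Every deterministic presentation therefore has at least $2^{k+1}$ states [8, Section 3.3]. The same holds for the reversed shift.

### 2.2 Hypotheses

A **multiplicity automaton** of dimension $k$ consists of a row vector $\lambda$, a column vector $\gamma$, and $k\times k$ matrices $\mu(\sigma)$ for $\sigma\in\Sigma$, all over $\mathrm{GF}(2)$. It computes

$$h(w)=\lambda\,\mu(w)\,\gamma,$$

where $\mu$ is extended multiplicatively. The automaton of dimension 0 computes the zero function.

Let $F(h)$ be the set of factors of words $w$ with $h(w)=1$. Let $Y(h)$ be the set of bi-infinite words whose finite factors all lie in $F(h)$. Since $F(h)$ is regular, $Y(h)$ is a sofic shift. Shifts defined by nonvanishing matrix products were studied by Kwapisz [7].

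A **hypothesis** $H$ is a finite list of multiplicity automata. It represents the union $Y(H)$ of their shifts.

### 2.3 Queries

Let $X$ be the target. An **equivalence query** with $H$ is answered "yes" if $Y(H)=X$. Otherwise the answer is an arbitrary triple representing a word in the symmetric difference.

In a **restricted superset query**, the learner gives a finite automaton $K$ accepting a set of forbidden words. It is told only whether $X$ is contained in the set of bi-infinite words with no forbidden factor. Equivalently, it learns whether $K$ accepts a block.

Our algorithm forbids only sets of the form $u\Sigma^jv$, with $j$ written in unary. We call these **gap queries**. With $j=0$, a gap query tests whether a word is a block. In a **compressed** gap query, $u$ and $v$ are given by straight-line programs, that is, by acyclic grammars generating one word each. A teacher who holds $G$ can answer both kinds in polynomial time by multiplying Boolean matrices.

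Expected running times are over the learner's random choices. They hold against every teacher, adaptive or not, whose counterexamples have size at most $m$. The learner is not told $n$, $d$ or $m$.

## 3 Learnability of recurrent sofic shifts

Our main results are the following.

**Theorem 1.** *There is a randomized algorithm using equivalence queries and gap queries with the following property. If the target is $X(G)$ for a recurrent graph $G$ with $n$ states and finite ambiguity $d$, it outputs a hypothesis $H$ with $Y(H)=X(G)$ in expected time polynomial in $n^d$, $|\Sigma|$ and $m$.*

**Theorem 2.** *If compressed gap queries are allowed, the same targets can be learned in expected time polynomial in $n$, $|\Sigma|$ and $m$, whatever the finite ambiguity of $G$.*

There is a version for ordinary ω-words. Let $S(G)$ be the safety language of labels of one-way infinite paths, starting anywhere in $G$. The blocks are exactly the prefixes of its elements. A gap query therefore amounts to asking whether $S(G)$ is contained in the set of ω-words with no prefix in $u\Sigma^jv$. That set has a deterministic automaton of linear size. Moreover, the algorithm uses a counterexample only through Lemma 4, whose proof also applies to $bc^\omega$. Reading hypotheses as sets of ω-words, we obtain the following.

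**Corollary 3.** *For recurrent $G$ with $n$ states and finite ambiguity $d$, the language $S(G)$ is learnable within the bound of Theorem 1 from equivalence queries and restricted superset queries with deterministic safety automata.*

The idea of the proof is to choose words $z$ and $y$ and try to learn, as a multiplicity automaton, which words $w$ make $zwy$ a block. If the attempt produces too many states, we show that one of the words already tested can be used to improve $z$.

The inner learner is that of Beimel, Bergadano, Bshouty, Kushilevitz and Varricchio [5]. Making a random repair when a table grows too large comes from the homing sequence algorithm of Rivest and Schapire [12]. The word $z$ plays a role like that of the pointed pairs of Löding and Walukiewicz [9]. Lemmas 6 and 7 are what make the repair work for nondeterministic graphs.

We first reduce infinite counterexamples to finite ones.

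**Lemma 4.** *Let $G$ have $n$ states, let $h$ have dimension $k$, and let $N\geq\max(n,k)$. Let $(a,b,c)$ represent $\xi$, and put $u=a^Nbc^N$. Then $\xi\in X(G)$ if and only if $u$ is a block, and $\xi\in Y(h)$ if and only if $u\in F(h)$. In polynomial time one can decide whether $u\in F(h)$ and, if so, find $\alpha,\beta$ of length less than $k$ with $h(\alpha u\beta)=1$.*

*Proof.* A path labeled $u$ repeats a state at the boundaries of the copies of $a$, and also at the boundaries of the copies of $c$. Repeating the first loop forever to the left and the second forever to the right gives a path labeled $\xi$. The converse is immediate.

Let $V$ be spanned by the vectors $\lambda\mu(\alpha)$, and $W$ by the vectors $\mu(\beta)\gamma$. Breadth-first search finds bases given by words of length less than $k$. A word $v$ belongs to $F(h)$ exactly when $V\mu(v)W\neq0$, and this can be tested on the bases.

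The spaces $V\mu(a)^i$ form a descending chain that is constant once two consecutive terms agree. It is therefore constant for $i\geq k$. The same is true of $\mu(c)^iW$. Thus $u\in F(h)$ if and only if $a^ibc^i\in F(h)$ for all $i\geq N$, which says that $\xi\in Y(h)$. □

Let $g:\Sigma^*\to\{0,1\}$ be any function. A **table of order $k$** for $g$ consists of words $r_1,\dots,r_k$ and $s_1,\dots,s_k$ such that the matrix

$$B=\bigl(g(r_is_j)\bigr)_{i,j}$$

is invertible over $\mathrm{GF}(2)$. As an integer matrix, $B$ has odd determinant, so its rank over $\mathbb{Q}$ is also $k$. The words $r_is_j$ are the **entries** of the table. An entry $w$ is **positive** if $g(w)=1$.

Put $\kappa(w)=(g(ws_1),\dots,g(ws_k))B^{-1}$. The **automaton of the table** has $\lambda=\kappa(\varepsilon)$ and $\gamma_i=g(r_i)$, and row $i$ of $\mu(\sigma)$ is $\kappa(r_i\sigma)$.

The next lemma is the update step of [5]. We include its proof because we need it for functions $g$ that may have no small automaton.

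**Lemma 5.** *Let $h$ be the automaton of a table of order $k$ for $g$, and suppose $h(w)\neq g(w)$. With an oracle for $g$, the table can be extended to order $k+1$ in polynomial time. The new row word is a prefix of $w$, and the new column word is $\varepsilon$ or some $\sigma s_j$.*

*Proof.* Adding a row word $r$ and a column word $s$ keeps the matrix invertible exactly when

$$g(rs)\neq\sum_i\kappa(r)_i\,g(r_is).$$

Try all the candidates in the statement, and suppose equality always holds. The choices $s=\sigma s_j$ give $\kappa(r\sigma)=\kappa(r)\mu(\sigma)$ for every prefix $r$ of $w$. Hence $\kappa(w)=\lambda\mu(w)$. The choice $r=w$, $s=\varepsilon$ now gives $g(w)=\kappa(w)\gamma=h(w)$, a contradiction. □

For words $z$ and $y$, let $g_{z,y}(w)$ be 1 if $zwy$ is a block and 0 otherwise. Note that $\mathit{Dom}(zwy)\subseteq\mathit{Dom}(z)$ always holds.

**Lemma 6.** *Let $G$ have $n$ states and finite ambiguity $d$. Let $N\geq(n+1)^{d+1}$ and $|y|\geq N$. Every table of order $N+1$ for $g_{z,y}$ has a positive entry $w$ with $\mathit{Dom}(zwy)\subsetneq\mathit{Dom}(z)$.*

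*Proof.* The table has a positive entry, so $z$ is a block. Fix $p\in\mathit{Dom}(z)$. Let $\nu(w)$ count the paths that start at $p$, have label $zw$, and end in $\mathit{Dom}(y)$.

We claim that $\nu(w)\leq d$. Otherwise take $d+1$ such paths and extend each by a path labeled $y$. Since $|y|\geq n^{d+1}$, the tuple of their current states repeats while $y$ is read. Repeating the intervening loops forever gives $d+1$ distinct infinite paths from $p$ with one label, which is impossible.

Consequently the rational-valued function

$$f(w)=1-\prod_{t=1}^{d}\left(1-\frac{\nu(w)}{t}\right)$$

equals 1 if $p\in\mathit{Dom}(zwy)$ and 0 otherwise. In particular $f\leq g_{z,y}$.

Write $e_p$ for the unit row vector of $p$, and $\chi$ for the characteristic column vector of $\mathit{Dom}(y)$. Then

$$\nu(r_is_j)=\bigl(e_pM(zr_i)\bigr)\bigl(M(s_j)\chi\bigr),$$

so the matrix $(\nu(r_is_j))$ has rank at most $n$. Its entrywise $t$-th power has rank at most $n^t$. Since $f$ is a polynomial in $\nu$ of degree $d$ with no constant term, the matrix $(f(r_is_j))$ has rank at most

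$$n+n^2+\cdots+n^d\leq N.$$

It therefore differs from the matrix of the table, which has rank $N+1$. At an entry $w$ where they differ, $g_{z,y}(w)=1$ and $f(w)=0$. This entry is positive, and $p\notin\mathit{Dom}(zwy)$. □

The next lemma removes the dependence on $d$ by using $z$ on both sides. The finite group in its proof is familiar from the theory of unambiguous monoids of relations [6]. Ranks are over $\mathbb{Q}$.

**Lemma 7.** *Let $G$ be recurrent, with $n$ states and finite ambiguity. Every table of order greater than $n$ for $g_{z,z}$ has a positive entry $w$ with $\operatorname{rank}M(zwz)<\operatorname{rank}M(z)$.*

*Proof.* As before, $z$ is a block. Let $\rho\geq1$ be the rank of $M(z)$. Write $M(z)=CR$, where $C$ is $n\times\rho$, $R$ is $\rho\times n$, and both have rank $\rho$. The map $A\mapsto CAR$ on $\rho\times\rho$ matrices is injective and preserves rank.

Put $A(w)=RM(w)C$, so that $M(zwz)=CA(w)R$. If $g_{z,z}(w)=0$, then $A(w)=0$. Suppose the lemma fails. Then $A(w)$ is invertible for every positive entry $w$. Let $\Gamma$ be the semigroup generated by these invertible matrices. We have

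$$C\,A(w_1)\cdots A(w_t)\,R=M(zw_1z\cdots w_tz),$$

and the matrix on the right has entries in $\{0,1\}$. Thus $\Gamma$ is a finite semigroup of invertible matrices, and hence a group.

Let $S=\sum_{A\in\Gamma}A$. Then $SA=S$ for every $A\in\Gamma$. Also $CSR$ is a sum of nonzero nonnegative matrices, so $S\neq0$. Choose indices $p,q$ with $S_{pq}\neq0$ and define

$$f(w)=\frac{(S\,R\,M(w)\,C)_{pq}}{S_{pq}}.$$

This function is 1 on the positive entries and 0 on the other entries. But it has the form $x\,M(w)\,x'$ for fixed vectors $x,x'$ of length $n$. The matrix of the table therefore has rank at most $n$, a contradiction. □

We can now prove both theorems.

*Proof of Theorem 1.* We first describe an algorithm $\mathit{Learn}(N)$ and analyze it when $N\geq(n+1)^{d+1}$.

**Connecting blocks.** Two blocks $u$ and $v$ are *connectable* if $usv$ is a block for some $s$. Because $G$ is recurrent, this happens exactly when $u$ and $v$ label paths in a common component. In that case we may take $|s|<n$.

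Gap queries with $j=0,\dots,N-1$ thus decide connectability. Given a successful $j$, further gap queries determine $s$ one symbol at a time. In the same way we can extend any block to the right by $N$ symbols.

**The algorithm.** The algorithm keeps a list of *probes*, initially empty. A probe consists of:

- a block $y$ with $|y|\geq N$;
- a block $z$ having $y$ as a prefix;
- a table of order at most $N$ for $g_{z,y}$.

The hypothesis $H$ lists the automata of these tables. Each value of $g_{z,y}$ costs one gap query.

A round begins with an equivalence query for $H$. If the answer is "yes", the algorithm outputs $H$ and halts. Otherwise it receives $(a,b,c)$, forms $u=a^Nbc^N$, and asks whether $u$ is a block. There are three cases.

1. The word $u$ is not a block. By Lemma 4, $u\in F(h)$ for the automaton $h$ of some probe. Find $w=\alpha u\beta$ with $h(w)=1$. For this probe $g_{z,y}(w)=0$.

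2. The word $u$ is a block, and the word $z$ of some probe is connectable to $u$. Find $\alpha$ such that $z\alpha u$ is a block. Any component in which this block can be read also contains a path labeled $y$. We can therefore find $\beta$ such that $z\alpha u\beta y$ is a block. Put $w=\alpha u\beta$, so that $g_{z,y}(w)=1$. By Lemma 4, $u\notin F(h)$ for this probe's automaton $h$, so $h(w)=0$.

3. The word $u$ is a block, but no probe's word $z$ is connectable to it. Extend $u$ by $N$ symbols to a block $y$. Create a probe with this $y$, with $z=y$, and with the table of order 0.

In the first two cases, the algorithm uses $w$ to extend the probe's table by Lemma 5. If the order reaches $N+1$, it **resets** the probe. To do so it chooses a positive entry $w'$ uniformly at random, assigns

$$z\leftarrow zw'y,$$

and replaces the table by the table of order 0. The new $z$ is a block because $w'$ is positive.

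**The number of probes.** Associate with each probe the set of components in which its word $z$ can be read. This set is nonempty, and resets can only shrink it. When a probe is created, its word contains $u$. By the condition of case 3, its set is then disjoint from the sets of all existing probes. The sets remain pairwise disjoint, so at most $n$ probes are created.

**The number of rounds.** The *potential* of a probe is $|\mathit{Dom}(z)|$. It lies between 1 and $n$ and never increases. There are therefore fewer than $n^2$ resets that lower a potential.

By Lemma 6, each reset lowers a potential with probability at least $(N+1)^{-2}$, conditional on everything that happened before the random choice. From any point of the execution, the expected number of further resets is thus at most $n^2(N+1)^2$.

Every round except the last creates a probe or extends a table. A table is reset after $N+1$ extensions. Hence the expected number of further rounds, from any point, is at most

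$$T(N)=1+N+(N+1)\bigl(N+N^2(N+1)^2\bigr).$$

By Markov's inequality, each stretch of $2T(N)$ rounds ends the execution with conditional probability at least $1/2$. The probability of exceeding $2N\,T(N)$ rounds is at most $2^{-N}$.

**The lengths of the words.** The words $u$, $w$ and $y$ have length $O(Nm)$. By Lemma 5, so do all table entries. In particular, their lengths do not depend on $|z|$. A reset therefore adds only $O(Nm)$ symbols to $z$. The first $2N\,T(N)$ rounds take time polynomial in $N$, $|\Sigma|$ and $m$.

**Removing the parameter.** Run $\mathit{Learn}(N)$ afresh for $N=2,4,8,\dots$. Abandon a run after $2N\,T(N)$ rounds, or when a prescribed step cannot be carried out. The latter can happen only when $N$ is too small. The polynomial bound on the time of a run holds for every $N$.

An output is always correct, because it has passed an equivalence query. Each run with $N\geq(n+1)^{d+1}$ is abandoned with probability at most $2^{-N}$. Summing over the runs gives an expected time polynomial in $(n+1)^{d+1}$, $|\Sigma|$ and $m$. Since $d\leq n$, the quantity $(n+1)^{d+1}$ is bounded by a polynomial in $n^d$. □

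*Proof of Theorem 2.* Change the reset so that, after assigning $z\leftarrow zw'y$, it also assigns $y\leftarrow z$. Then $y=z$ at the start of every round. Store this word as a straight-line program. A reset increases the size of the program by $O(Nm)$. The word is used only inside gap queries, so it is never expanded.

Take $\operatorname{rank}M(z)$ as the potential. It lies between 1 and $n$ and never increases. By Lemma 7, when $N\geq n$ each reset lowers it with probability at least $(N+1)^{-2}$. The rest of the preceding proof needs only $N\geq n$ and applies unchanged. □

## A Appendix: Why the assumptions are needed

In this appendix a learner may use any hypotheses for which membership of a triple is decidable in polynomial time. A membership query may ask about a triple or ask whether a finite word is a block. Superset queries may use arbitrary nondeterministic automata $K$.

Angluin and Kharitonov proved that Boolean formulas are not polynomially predictable with membership queries, assuming the intractability of any one of quadratic residuosity, RSA inversion, or factoring Blum integers [4]. Under any of these assumptions, none of the learners below exists.

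**Theorem 8.** *Suppose that, over a five-symbol alphabet, one of the following classes is learnable in expected time polynomial in the number of states and the counterexample size.*

1. *Shifts of strongly connected graphs, from equivalence, membership, restricted superset and compressed gap queries.*
2. *Shifts of deterministic graphs, from equivalence, membership and restricted superset queries.*
3. *Shifts of deterministic strongly connected graphs, from equivalence and membership queries.*

*Then Boolean formulas are polynomially predictable with membership queries.*

The proof occupies the rest of the appendix. Repeating the input to simulate a formula, and accepting every incorrectly repeated input, are ideas from [11] and [4].

### A.1 The three graphs

Let $\varphi$ be a formula over AND, OR and NOT with $k$ variables and at most $s$ leaves, where $s\geq2$. Put $\ell=ks$. Call a word in $\{0,1\}^\ell$ *repetitive* if it equals $x^s$ for some $x\in\{0,1\}^k$. Define

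$$W=\{0,1\}^\ell\setminus\{x^s:\varphi(x)=0\}.$$

The set $W$ is the union of the languages of polynomially many deterministic automata of polynomial size. For each $i\leq\ell-k$, one automaton checks that bits $i$ and $i+k$ differ. One more evaluates $\varphi$ from left to right, remembering the next leaf to test and reading one variable from each group of $k$ bits. It accepts $x^s$ exactly when $\varphi(x)=1$.

We take these automata to be acyclic and trim, each with one start state and one final state, and to accept only words of length $\ell$. An automaton with empty language is discarded. From them we build three graphs over $\{0,1,2,3,\#\}$.

- For $G_1$, identify all the start states and identify all the final states. Add an edge labeled $\#$ from the final state to the start state. This graph is strongly connected.

- For $G_2$, keep the automata separate. Give each a source state and a sink state, both with loops labeled 2 and 3. Add edges labeled $\#$ from the source to the start state and from the final state to the sink. This graph is deterministic.

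- For $G_3$, choose $\pi\in\{2,3\}^p$ and order the automata cyclically. Replace each sink of $G_2$ by the deterministic string-matching automaton for $\pi$, which enters the next source on the first complete match. This graph is deterministic and strongly connected.

A word that does not contain $\pi$ is a block of $G_3$ if and only if it is a block of $G_2$. Indeed, a path with such a label cannot cross a whole string-matching automaton. Any portion it spends in one can be replaced by loops at a source or a sink. In the other direction, every word over $\{2,3\}$ can be read in $G_3$ from the state that replaced a sink.

### A.2 Answering superset queries

We show that queries about the blocks of $G_1$ or $G_2$ can be answered in polynomial time using membership queries to $\varphi$.

Call the graph obtained by the same construction from a single chain accepting $\{0,1\}^\ell$ the *skeleton*. It does not depend on $\varphi$. Every bit string shorter than $\ell$ is a prefix of a nonrepetitive word and a suffix of a nonrepetitive word. Hence a word is a block exactly when it is a block of the skeleton and all its factors in $\{0,1\}^\ell$ belong to $W$.

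Let $K$ be a query automaton. For each pair $q,q'$ of its states, we decide whether some word of $W$ leads from $q$ to $q'$. First test whether a nonrepetitive word does, by taking products with the automata that compare bits.

If none does, two different words $x^s$ and $x'^s$ leading from $q$ to $q'$ cannot pass through the same state after $k$ symbols. Otherwise the nonrepetitive word $xx'^{\,s-1}$ would also lead from $q$ to $q'$. The number of words of length $\ell$ leading from $q$ to $q'$ is therefore at most the number of states of $K$. We list them and query $\varphi$ on the corresponding assignments.

Whether $K$ accepts a block is now a reachability question in its product with the skeleton. A complete traversal of the chain is permitted only between the pairs of states just found. Partial traversals at the two ends are unrestricted.

This also answers membership queries, by Lemma 4, since a polynomial bound on the number of states is known.

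For compressed gap queries about $G_1$, observe that a word is a block exactly when all its factors of length at most $\ell+1$ are blocks. A straight-line program generates only polynomially many distinct factors of these lengths. They can be listed by keeping the first and last $\ell$ symbols generated by each nonterminal. Given $u\Sigma^jv$, test these factors of $u$ and $v$. If all are blocks, keep only the last $\ell+1$ symbols of $u$ and the first $\ell+1$ symbols of $v$, and answer the resulting ordinary query.

### A.3 The reductions

For $x\in\{0,1\}^k$, let $\xi_x$ be the word represented by $(x^s\#,\varepsilon,x^s\#)$ in the case of $G_1$, and by $(2,\#x^s\#,2)$ in the cases of $G_2$ and $G_3$. In each case $\xi_x$ belongs to the shift if and only if $\varphi(x)=1$.

Run the assumed learner. When it proposes $H$, ask an equivalence query about $\varphi$ with the predicate "$H$ accepts $\xi_x$". If the answer is "yes", stop. Otherwise pass back $\xi_x$ for the counterexample $x$. If the learner halts, its output gives a correct predicate in the same way.

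For parts 1 and 2, Section A.2 answers all the other queries. This learns $\varphi$ in expected polynomial time.

For part 3, convert membership queries to finite words by Lemma 4 and answer them as for $G_2$. Against the true graph $G_3$, the expected cost of the learner and these conversions is bounded by a polynomial in $k$, $s$ and $p$. Stop the simulation when this cost reaches $T$, four times that bound.

The simulated execution does not depend on $\pi$, and its queried words contain at most $T$ factors of length $p$. For a uniformly random $\pi$, it therefore agrees with an execution against $G_3$ except with probability at most $T2^{-p}$. Choose a polynomially bounded $p$ for which this is at most $1/4$. By Markov's inequality, the execution against $G_3$ exceeds the cutoff with probability at most $1/4$. The simulation thus learns $\varphi$ with probability at least $1/2$, and can be repeated until an equivalence query confirms its result.

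In all three cases we obtain a polynomial time learner for formulas that uses membership and equivalence queries and has hypotheses evaluable in polynomial time. Replacing its equivalence queries by random sampling [2] gives a polynomial time predictor with membership queries. □
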